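# A Nearly Tight Tradeoff for Oblivious Sketching-based Central Path Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sketching-based central path method of Song and Yu restricts the right-hand side of each Newton system to the row space of a random matrix drawn in advance. We determine how small and how sparse these matrices can be. Suppose they have $m$ rows and $k\ge m$ nonzero columns, and the method must work with any scaling weights of relative error $\epsilon\le 1/20$. Among methods that stay in a two-sided $\ell_\infty$ neighborhood of the central path, with bounded multiplicative steps and bounded duality gap, the optimal number of iterations for inverse-polynomial accuracy on $n$ variables is
$$\widetilde\Theta\Big(\frac nm+\frac n{\sqrt k}+\frac{\epsilon n^{3/2}}k\Big).$$
A subsampled CountSketch attains this bound. In particular, CountSketch with $\sqrt n$ rows gives $\widetilde O(\sqrt n)$ iterations, and uniform sampling of $m$ coordinates with exact weights gives $\widetilde\Theta(n/\sqrt m)$. The earlier analysis excluded both sketches. We also show that the third term disappears if the method may schedule its own weight updates, of which $\widetilde O(n)$ suffice in expectation.

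## 1. Introduction

Linear programming is a basic tool of optimization, and its fastest known solvers are interior point methods. Consider a program $\min_{Ax=b,\,x\ge0}c^\top x$, where $A\in\mathbb R^{d\times n}$ has full row rank, with dual slack $s=c-A^\top y$. The short step method takes $\widetilde O(\sqrt n)$ Newton steps, each of which prescribes a change in all $n$ products $x_is_i$.

Cohen et al. (2019) showed that $\widetilde O(\sqrt n)$ coordinates per step suffice, if they are sampled with probabilities computed from the current iterate. Song & Yu (2021) obtained a feasible method that is *oblivious*: its steps use sketching matrices with $\widetilde O(\sqrt n)$ rows that are chosen before the program is seen. Their analysis needs $\Omega(\log^3n)$ nonzeros in every column, and their Table 1 lists CountSketch and uniform sampling as unusable. They describe their total of $\widetilde O(n)$ updated dimensions as nearly optimal. To our knowledge, none of these limits has been proved necessary. This leads to the following question:

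*How many rows and how many nonzeros must an oblivious sketch have in order to follow the central path in a given number of iterations?*

We first fix the model. Let $\mu=xs$ and $w=x/s$. Given weights $\widetilde w\approx w$ and a vector $z\in\mathbb R^n$, a *step* adds to $(x,s)$ the solution of
$$\delta_x/\sqrt{\widetilde w}+\sqrt{\widetilde w}\,\delta_s=2z,\qquad A\delta_x=0,\qquad A^\top\delta_y+\delta_s=0. \tag{1}$$
For a sketch $R$ and $2z=R^\top R(\delta_\mu/\sqrt\mu)$, this is Eq. (8) of Song & Yu (2021).

A *weight rule of tolerance $\epsilon$* supplies, before each step, weights with $\|\ln(\widetilde w/w)\|_\infty\le\epsilon$. It may depend on the program and the history, but not on sketches that have yet to be used. A *refresh rule* either keeps each $\widetilde w_i$ or replaces it by the current $w_i$. The *threshold rule* starts with $\widetilde w=w$ and refreshes $i$ exactly when $|\ln(\widetilde w_i/w_i)|>\epsilon$. The *exact rule* always sets $\widetilde w=w$.

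**Definition 1.1** (Oblivious method). An *oblivious $(m,k)$-method* draws matrices $R_0,R_1,\ldots\in\mathbb R^{m\times n}$, each with at most $k$ nonzero columns, from a joint distribution that does not depend on the input. Step $\tau$ uses any $z$ in the row space of $R_\tau$. This choice may use the input, all the sketches and unlimited computation.

An *input* is a program together with a strictly feasible pair satisfying $xs\approx_{0.05}t_0$ for a given $t_0>0$. Fix a constant $\kappa\ge2$. A run *reaches accuracy $\delta$* if the gap $x^\top s$ falls to at most $\delta$ times its initial value and, up to that iterate:

1. all iterates are strictly feasible and satisfy $\max_i\mu_i\le\kappa\min_i\mu_i$;
2. no step changes any $x_i$ or $s_i$ by more than a factor $\kappa$;
3. the gap is at most $\kappa$ times its initial value.

Throughout, $n\ge2$, $1\le m\le k\le n$, $0\le\epsilon\le1/20$ and $0<\delta\le1/4$. We write
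$$\mathcal T=\frac nm+\frac n{\sqrt k}+\frac{\epsilon n^{3/2}}k,\qquad\Lambda=\ln\frac1\delta,\qquad L=\ln(n\Lambda).$$

**Theorem 1.2** (Main result).

*(a) There is an oblivious $(m,k)$-method, whose sketches have $k$ nonzero entries, that reaches accuracy $\delta$ in $O(L^2\Lambda\mathcal T)$ steps with probability at least $1-1/n$. This holds for every input and every weight rule of tolerance $\epsilon$.*

*Conversely, suppose an oblivious $(m,k)$-method reaches accuracy $\delta$ within $T$ steps with probability at least $1/2$ on every input.*

*(b) If it does so under the threshold rule, with $n\ge n_0(\kappa)$ and $\Lambda\le2^{n/5}$, then*
$$T=\Omega\Big(\Big(\frac n{\sqrt k}+\frac{\epsilon n^{3/2}}k\Big)\Lambda\Big).$$

*(c) If it does so under the exact rule, with $\delta\le17^{-8}$, then*
$$T=\Omega\Big(\frac nm\cdot\frac\Lambda{\ln(n/\delta)}\Big).$$

Both rules have tolerance $\epsilon$. So for $\delta=n^{-\Theta(1)}$, the best method that works with every rule of tolerance $\epsilon$ takes $\widetilde\Theta(\mathcal T)$ steps.

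| Sketch | Nonzeros | Song & Yu | Exact weights | Constant tolerance |
|---|---|---|---|---|
| Uniform sampling | $m$ | Excluded | $n/\sqrt m$ | $n^{3/2}/m$ |
| Subsampled CountSketch | $m^2\le n$ | Not considered | $n/m$ | $n^{3/2}/m^2$ |
| CountSketch | $n$ | Excluded | $n/m+\sqrt n$ | $n/m+\sqrt n$ |

Table 1: Iteration counts from Theorem 1.2 for $\delta=n^{-\Theta(1)}$. Up to logarithms, each is optimal in our model among all sketches with the same numbers of rows and nonzeros.

The third term of $\mathcal T$ can be avoided by a method that controls the weights.

**Theorem 1.3** (Choosing the refreshes). *There are an oblivious $(m,k)$-method and a refresh rule of tolerance $1/20$ that, on every input, reach accuracy $\delta$ in $O(L^2\Lambda(n/m+n/\sqrt k))$ steps with probability at least $1-1/n$. The expected total number of refreshes is $O(nL\Lambda)$. For $n$ and $\Lambda$ as in Theorem 1.2(b), success probability $1/2$ on every input requires $\Omega(\Lambda n/\sqrt k)$ steps under every refresh rule of tolerance $1/20$.*

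For $\delta=n^{-\Theta(1)}$, these results have the following consequences in our model.

- With exact weights, $\widetilde O(\sqrt n)$ iterations require $\widetilde\Omega(\sqrt n)$ rows and $\widetilde\Omega(n)$ nonzeros. CountSketch meets both bounds, even at constant tolerance.
- With exact weights, the total dimension $mT$ is $\Omega(n)$. This proves the near-optimality asserted by Song and Yu.
- Under the threshold rule with constant $\epsilon$, every oblivious method has $kT=\Omega(n^{3/2})$, as the classical method does. Importance sampling touches only $\widetilde O(n)$ coordinates in total, so obliviousness costs a factor of about $\sqrt n$.

**Remark 1.4** (Scope). We count iterations and claim no new running time for linear programming. Our iteration bound has one more logarithmic factor than that of Song and Yu. The lower bounds concern the stated weight rules, and hence any guarantee that uses a data structure only through its tolerance. They do not cover arbitrary weights designed by the method, or one-sided neighborhoods.

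### 1.1. Related works

**Linear programming.** Lazy weight updates go back to Karmarkar (1984). Solvers that combine them with fast matrix multiplication include (Cohen et al., 2019; Lee et al., 2019; Brand, 2020; Song & Yu, 2021; Jiang et al., 2021). Jiang et al. (2026) recently achieved matrix multiplication time for every value of the exponent $\omega$. Their long-step method uses adaptive importance sampling and lies outside Definition 1.1. Our potential function comes from Lee & Sidford (2014) and Cohen et al. (2019). The coordinates in Section 2.1 are close to the log-domain parametrization of Permenter (2022). The reflection $I-2P$ also appears in Jiang et al. (2026).

**Iteration lower bounds.** Todd & Ye (1996) proved a bound of order $n^{1/3}$ for a class of long-step methods. Redundant Klee–Minty cubes (Deza et al., 2008) lead to a bound of $n^{1/2-\gamma}$, for every $\gamma>0$, for a predictor-corrector method (Mut & Terlaky, 2014). Allamigeon et al. (2018) constructed central paths with exponentially many turns. Our case $k=n$ is a bound of this familiar kind, and our contribution is the dependence on $m$, $k$ and $\epsilon$. Our hard program is a hyperbolic version of the folding construction of Ben-Tal & Nemirovski (2001). As in the Klee–Minty examples, we repeat a constraint many times.

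**Sketching.** CountSketch is due to Charikar et al. (2002), and the moment and tail calculations we use for it are standard.

**Notations.** Products, quotients and scalar functions of vectors act coordinate-wise. We write $x\approx_\gamma t$ if $|x_i/t-1|\le\gamma$ for all $i$. The restriction of $h$ to a set $K$ is $h_K$. Implied constants depend only on $\kappa$, and a tilde hides powers of $\log n$.

## 2. Technique overview

This section gives the algorithm and the main lemmas. The appendices contain the proofs.

### 2.1. Sum and difference coordinates

Let $P$ be the orthogonal projection onto the row space of $A\operatorname{diag}(\sqrt{\widetilde w})$. The matrix $Q=I-2P$ is orthogonal, and we write $\hat z=Qz$. The solution of (1) is
$$\delta_x=\sqrt{\widetilde w}\,(z+\hat z),\qquad\delta_s=(z-\hat z)/\sqrt{\widetilde w}.$$
Define $H$ and $G$ by $H+G=x/\sqrt{\widetilde w}$ and $H-G=s\sqrt{\widetilde w}$. Then
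$$H=\sqrt\mu\cosh\big(\tfrac12\ln(w/\widetilde w)\big),\qquad G=\sqrt\mu\sinh\big(\tfrac12\ln(w/\widetilde w)\big),\qquad\mu=H^2-G^2. \tag{2}$$
While the weights stay fixed, a step acts linearly:
$$H\leftarrow H+z,\qquad G\leftarrow G+\hat z. \tag{3}$$
Refreshing coordinate $i$ decreases $H_i^2$ by $G_i^2$ and sets $G_i=0$. Hence, under a refresh rule, *$H_i$ can increase only when column $i$ of the sketch is nonzero*.

### 2.2. Subsampled CountSketch

**Definition 2.1.** Let $p=k/n$, and let $K$ be a uniformly random $k$-subset of $[n]$. Given $K$, let $\pi:K\to[m]$ be a random map under which any two elements collide with probability at most $1/m$. Let $\sigma_i$ be independent uniform signs. Set $R_{\pi(i),i}=\sigma_i/\sqrt p$ for $i\in K$, and set all other entries to zero.

This gives CountSketch when $k=n$. It gives uniform sampling when $k=m$ and $\pi$ is injective.

**Lemma 2.2.** *For fixed $h\in\mathbb R^n$, a fixed unit vector $v$ and $\gamma>0$:*

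1. $\mathbf E[R^\top R]=I$;
2. $\mathbf E[(v^\top R^\top Rh)^2]\le(v^\top h)^2+\frac1p\sum_iv_i^2h_i^2+\frac2m\|h\|_2^2$;
3. $\Pr\big[\|Rh\|_2^2>4\gamma\|h_K\|_2^2/p\big]\le\sqrt2\,e^{-\gamma}$.

### 2.3. Centering at two scales

The centering term used by Cohen et al. and by Song and Yu can place its whole $\ell_2$ norm on one coordinate. Subsampling would then multiply that coordinate by $1/p$. We therefore split the term. A flat part handles errors that are small in $\ell_\infty$. A part of norm $\rho\ll p$ handles errors that are small in $\ell_2$.

Let $c_0=10^{-3}$, let $C_0\ge100$ be a sufficiently large absolute constant, and set
$$\lambda=C_0L,\qquad\theta=\frac{c_0}{\lambda^2\mathcal T},\qquad\rho=160\lambda\theta^2n+6\epsilon\theta\sqrt n.$$

> **Algorithm 1** Central path method with subsampled CountSketch
>
> Draw $T=\lceil\theta^{-1}\ln(2/\delta)\rceil$ independent sketches from Definition 2.1, and set $t\leftarrow t_0$. For each sketch $R$ in turn:
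>
> 1. Receive $\widetilde w$, compute $H$, and set $\nu\leftarrow\mu$.
> 2. Set $r\leftarrow\nu/t-1$, $g\leftarrow\sinh(\lambda r)$ and $u\leftarrow g/\|g\|_2$, with $u=0$ if $g=0$.
> 3. Set $h\leftarrow-\frac t{2H}\big(\theta(1+r)+\theta\operatorname{sign}(r)+\rho u\big)$.
> 4. Take step (1) with $z=R^\top Rh$, and set $t\leftarrow(1-\theta)t$.

Up to logarithms, hash collisions require $\theta\lesssim m/n$. The condition $\rho\lesssim p$ requires both $\theta^2n\lesssim p$ and $\epsilon\theta\sqrt n\lesssim p$. These are the three terms of $\mathcal T$.

### 2.4. Why the three terms are necessary

We construct a program with two special coordinates whose weights oscillate throughout the neighborhood of the central path. For a run stopped when it first reaches accuracy $\delta$, let
$$D_i^\tau=|\ln\widetilde w_i^{\tau+1}-\ln\widetilde w_i^\tau|$$
be the change of weight between two consecutive steps.

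**Lemma 2.3** (Oscillation). *Let $n\ge n_0(\kappa)$ and $\Lambda\le2^{n/5}$. There are an exactly central input and a set $\mathcal I$ of two coordinates such that every run reaching accuracy $\delta$ with tolerance $1/20$ satisfies*
$$\sum_{i\in\mathcal I}\sum_\tau D_i^\tau=\Omega(\sqrt n\,\Lambda).$$

Each refresh lowers $H_i$, whichever way $w_i$ has moved. The sketch must touch coordinate $i$ to make up the loss.

**Lemma 2.4** (One-sided loss). *Consider a run reaching accuracy $\delta$ under a refresh rule of tolerance $1/20$. If $z_i\ne0$ in at most $V_i$ steps, then*
$$\sum_\tau(D_i^\tau)^2=O(\Lambda+V_i).$$

After a random permutation of the coordinates, an oblivious method touches $\mathcal I$ only $O(Tk/n)$ times in expectation. The two lemmas then give Theorem 1.2(b).

For Theorem 1.2(c), we run the method backward on a diagonal program. The backward map is nonexpansive, so successful starting points lie near a set described by $mT$ parameters. A volume estimate finishes the proof.

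## 3. Comparison with coordinate-wise embedding

A coordinate-wise embedding with parameter $\alpha$ (Song & Yu, 2021) is unbiased and satisfies
$$\mathbf E[(v^\top R^\top Rh)^2]\le(v^\top h)^2+\tfrac\alpha m\|v\|_2^2\|h\|_2^2.$$
If $R$ has at most $k$ nonzero columns, some column $i$ is nonzero with probability at most $p$. Taking $v=h=e_i$ and applying Cauchy–Schwarz gives $\alpha\ge m(1/p-1)$. Thus no sketch with $k=o(n)$ has $\alpha=O(1)$.

Theorem 1.2(a) shows that such sketches can still follow the central path. Lemma 2.2 keeps the sampling variance $p^{-1}\sum_iv_i^2h_i^2$ separate from the hashing variance. Summed over the rows $v$ of $Q$, the sampling variance equals $\|h\|_2^2/p$. So it can be large on only a few coordinates, and the centering term $\rho u$ corrects those.

## A. Analysis of the algorithm

### A.1. Proof of Lemma 2.2

Write $v^\top R^\top Rh=S_1+S_2$, where
$$S_1=\frac1p\sum_{i\in K}v_ih_i,\qquad S_2=\frac1p\sum_{\substack{i<j\text{ in }K\\\pi(i)=\pi(j)}}\sigma_i\sigma_j(v_ih_j+v_jh_i).$$
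We have $\mathbf ES_1=v^\top h$ and $\mathbf E[S_2\mid K,\pi]=0$. This proves Part 1.

Two distinct indices lie in $K$ with probability $pp'$, where $p'=\frac{k-1}{n-1}\le p$. Hence
$$\mathbf ES_1^2=\frac{p'}p(v^\top h)^2+\frac{1-p'}p\sum_iv_i^2h_i^2,\qquad\mathbf ES_2^2\le\frac1m\sum_{i<j}(v_ih_j+v_jh_i)^2\le\frac2m\|h\|_2^2.$$
Since $\mathbf E[S_1S_2]=0$, Part 2 follows.

For Part 3, condition on $K$ and $\pi$, and assume $h_K\ne0$. Then $p\|Rh\|_2^2/\|h_K\|_2^2$ is a convex combination of squares of Rademacher sums of variance one. The even moments of such a sum $S$ are at most those of a standard Gaussian, so $\mathbf Ee^{S^2/4}\le\sqrt2$. Jensen's and Markov's inequalities give the claim. ∎

### A.2. Bounding one step

The choice of $\theta$ gives
$$\frac{\theta n}m\le\frac{c_0}{\lambda^2},\qquad\theta\sqrt k\le\frac{c_0p}{\lambda^2},\qquad\theta^2n\le\frac{c_0^2p}{\lambda^4},\qquad\epsilon\theta\sqrt n\le\frac{c_0p}{\lambda^2}. \tag{4}$$
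Since $\lambda\ge100$ and $\epsilon\le1/20$, it follows that
$$\rho\le7c_0p/\lambda^2,\qquad\rho\le\theta\sqrt n. \tag{5}$$

In this subsection we condition on the history and the current weights, and rescale so that $t=1$. Put $\xi=(\theta^2+z^2+\hat z^2)^{1/2}$. Call the step *short* if $\|\xi\|_\infty\le1/(10\lambda)$.

**Lemma A.1.** *Suppose $\|r\|_\infty\le0.1$ and $0.94\le H\le1.05$. Then $\|h\|_2^2\le4\theta^2n$, and the step is short with probability at least $1-5ne^{-\lambda/20}$. Moreover, there is a vector $a\ge0$ with*
$$\mathbf E\xi_i^2\le21\theta^2n/m+a_i,\qquad\|a\|_1\le8\theta^2n+4\rho^2/p.$$

*Proof.* We have $|h_i|\le(2.1\theta+\rho|u_i|)/1.88$, so $h_i^2\le2(\theta^2+\rho^2u_i^2)$. By (4) and (5),
$$\|h\|_2^2\le4\theta^2n,\qquad\|h_K\|_2\le\sqrt2(\theta\sqrt k+\rho)\le12c_0p/\lambda^2.$$

Apply Lemma 2.2(3), with $\gamma=\lambda/20$, to $h$ and to the rows of $I$ and $Q$. Outside an event of probability at most $(2n+1)\sqrt2e^{-\gamma}\le5ne^{-\gamma}$, each of these rows $v$ satisfies
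$$|v^\top R^\top Rh|\le\|Rv\|_2\|Rh\|_2\le\frac{\lambda\|h_K\|_2}{5p}\le\frac{2.4c_0}\lambda.$$
The step is then short.

Finally, apply Lemma 2.2(2) to row $i$ of $I$ and of $Q$. This gives $\mathbf E\xi_i^2\le\theta^2+4\theta^2/p+16\theta^2n/m+a_i$, where
$$a_i=h_i^2+(Qh)_i^2+\frac{2\rho^2}p\Big(u_i^2+\sum_jQ_{ij}^2u_j^2\Big).$$
The remaining claims follow from $1/p\le n/m$ and the orthogonality of $Q$. ∎

Let $\Phi(r)=\sum_i\cosh(\lambda r_i)$. We state the next lemma in a form that Appendix D can reuse.

**Lemma A.2.** *Under the hypotheses of Lemma A.1, suppose that every short step satisfies*
$$\nu^{\rm new}=\nu+2Hz-2\overline G\hat z+q,\qquad|q|\le2\xi^2,$$
*for a fixed vector $\overline G$ with $|\overline G|\le\epsilon H/2$. Then*
$$\mathbf E\big[\Phi(r^{\rm new})\mathbf 1_{\rm short}\big]\le(1-\lambda\theta/2)\Phi(r)+2\lambda\theta n.$$

*Proof.* Put $\ell=\theta(1+r)+2Hz-2\overline G\hat z$. Cauchy–Schwarz gives $|\ell|\le2.4\xi$ for every outcome. On a short step,
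$$r^{\rm new}-r=\frac{\ell+q}{1-\theta},\qquad|r^{\rm new}-r|\le3\xi\le1/\lambda.$$
We use $\cosh(y+y')\le\cosh y+y'\sinh y+y'^2\cosh y$ for $|y'|\le1$. On a short step it gives
$$\cosh(\lambda r_i^{\rm new})\le U_i:=(1+10\lambda^2\xi_i^2)\cosh(\lambda r_i)+\frac{\lambda g_i\ell_i}{1-\theta}.$$
Since $1+10\lambda^2\xi_i^2\ge3\lambda\xi_i$, we have $U_i\ge0$ for *every* outcome. It therefore suffices to bound $\mathbf E\sum_iU_i$ without conditioning on shortness.

By Lemma 2.2(1),
$$\mathbf E\ell=-\theta\operatorname{sign}(r)-\rho u-2\overline G\cdot(Qh).$$
The last vector has norm at most $3\epsilon\theta\sqrt n$. Hence
$$g^\top\mathbf E\ell\le-\theta\|g\|_1-\rho'\|g\|_2,\qquad\text{where }\ \rho'=\rho-3\epsilon\theta\sqrt n=\rho/2+80\lambda\theta^2n.$$
By (5), $10\lambda\|a\|_1\le80\lambda\theta^2n+40\lambda\rho^2/p\le\rho'$. Also $\|g\|_1\ge\Phi-n$ and $\cosh(\lambda r_i)\le1+\|g\|_2$. Therefore
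$$\mathbf E\sum_iU_i\le\Phi+\frac{210\lambda^2\theta^2n}m\Phi+\lambda\rho'(1+\|g\|_2)-\lambda\theta(\Phi-n)-\lambda\rho'\|g\|_2.$$
The lemma follows because $210\lambda\theta n/m\le1/2$ and $\rho'\le\theta n$. ∎

### A.3. Proof of Theorem 1.2(a)

Say that a step *fails* if it is not short or if $\|r^{\rm new}\|_\infty>0.1$. Before the first failure, (2) gives $|G|\le\epsilon H/2$ and $0.94\le H/\sqrt t\le1.05$. By (3),
$$\mu^{\rm new}=\mu+2Hz-2G\hat z+z^2-\hat z^2.$$
So Lemma A.2 applies with $\overline G=G$.

Let $\mathcal E_\tau$ be the event that the first $\tau-1$ steps do not fail and the next one is short. Initially $\Phi\le ne^{\lambda/20}$. Induction gives
$$\mathbf E\big[\Phi(r^\tau)\mathbf 1_{\mathcal E_\tau}\big]\le18ne^{\lambda/20}. \tag{6}$$
If $\|r\|_\infty>0.1$, then $\Phi(r)\ge e^{\lambda/10}/2$. By Markov's inequality and Lemma A.1, some step fails with probability at most $41nTe^{-\lambda/20}$. Since $T=O(\lambda^2n^{3/2}\Lambda)$, this is at most $1/n$ when $C_0$ is large.

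Suppose no step fails. The relative changes of $x$ and $s$ are $(z\pm\hat z)/(H\pm G)$, which are at most $1/\lambda$ in absolute value. Also $\mu\approx_{0.1}t$ throughout. So the three conditions of Definition 1.1 hold with $\kappa=2$. The final gap is at most $0.55\delta nt_0$, and the initial gap is at least $0.95nt_0$. ∎

## B. Lower bound on nonzero columns

### B.1. The hard program

Define the hyperbolic rotation
$$M_a(X,Y)=(X\cosh a-Y\sinh a,\ Y\cosh a-X\sinh a).$$
These maps satisfy $M_aM_{a'}=M_{a+a'}$ and preserve the branch $X=\sqrt{1+Y^2}$.

Put $\varphi_0=\frac12\ln\frac1{2\delta}\in[\Lambda/4,\Lambda/2]$ and $\varphi_j=2^{-j}\varphi_0$. Choose $J$ so that
$$\varphi:=\varphi_{J+1}\in\big[3\kappa^5/\sqrt n,\ 6\kappa^5/\sqrt n\big).$$
For $n\ge n_0(\kappa)$ and $\Lambda\le2^{n/5}$, we have $\varphi\le1$, $1\le J\le n/4$ and $2^J\ge\sqrt n\Lambda/(48\kappa^5)$.

We describe the dual program. Its free variables are $Y_0,\ldots,Y_J$. Define affine functions of them by
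$$X_0=1-Y_0,\qquad(X_j,Z_j)=M_{\varphi_j}(X_{j-1},Y_{j-1})\quad(1\le j\le J+1).$$
The program is
$$\max\ 2Y_0\quad\text{s.t.}\quad s_j^\pm:=Y_j\mp Z_j\ge0\ \ (1\le j\le J),\qquad X_{J+1}\ge0\ \ (n-2J\text{ copies}).$$
Let $x_j^\pm$ be the primal variables paired with $s_j^\pm$, and let $F$ be the sum of the other primal variables. Then $Ax=b$ says exactly that $x^\top s(Y)+2Y_0$ does not depend on $Y$. Let $\mathcal I$ consist of the two coordinates $s_J^\pm$.

The slacks determine $Y_1,\ldots,Y_J$ and $Z_1=e^{\varphi_1}Y_0-\sinh\varphi_1$, so $A$ has full row rank. Setting $Y_0=0$ and $Y_j=|Z_j|$ gives $X_{J+1}\ge1$. Setting $Y_j=|Z_j|+\eta$ instead, for small $\eta>0$, gives a strictly feasible dual point. At every strictly feasible dual point, $Y_j>0$ for $1\le j\le J$. Downward induction from $X_{J+1}>0$ then gives $X_j>0$ for these $j$.

**Lemma B.1.** *Let $x>0$ satisfy $Ax=b$, and put*
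$$\Gamma_j=FX_{J+1}+\sum_{j<i\le J}(x_i^+s_i^++x_i^-s_i^-).$$
*For $0\le j\le J$ there are $\alpha_j>0$ and $\chi_j\in[\varphi,\varphi_j-\varphi]$ such that, identically in $Y$,*
$$\Gamma_j=\alpha_j(X_j-Y_j\tanh\chi_j).$$
*For $j\ge1$ we have $x_j^++x_j^-=\alpha_j\tanh\chi_j$. Finally, $x^\top s=\alpha_0-2Y_0$ and $1<\alpha_0<2$.*

*Proof.* For $j=J$, take $\alpha_J=F\cosh\varphi$ and $\chi_J=\varphi$. Given the formula at level $j\ge1$, we have
$$\Gamma_{j-1}=\alpha_jX_j+(x_j^++x_j^--\alpha_j\tanh\chi_j)Y_j-(x_j^+-x_j^-)Z_j.$$
None of $X_j$, $Z_j$ and $x^\top s-\Gamma_{j-1}$ involves $Y_j$. Feasibility therefore forces the coefficient of $Y_j$ to vanish.

Since $x>0$, we can write $x_j^+-x_j^-=\alpha_j\tanh\chi$ with $|\chi|<\chi_j$. Thus $\Gamma_{j-1}$ is a positive multiple of the first coordinate of
$$M_\chi(X_j,Z_j)=M_{\varphi_j+\chi}(X_{j-1},Y_{j-1}).$$
Take $\chi_{j-1}=\varphi_j+\chi$, which lies in $[\varphi,\varphi_{j-1}-\varphi]$.

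At level $0$ we have $\Gamma_0=x^\top s$. The coefficient of $Y_0$ gives $\alpha_0(1+\tanh\chi_0)=2$, which proves the last claim. ∎

The same recursion produces a strictly feasible primal point. Start with positive values on the repeated coordinates, choose $x_j^\pm=\frac12\alpha_j\tanh\chi_j$ at each level, and rescale so that $\alpha_0(1+\tanh\chi_0)=2$. Hence the central path exists. Our input is its point with gap $2$.

This program has $J+1$ equality constraints. The model is symmetric in $x$ and $s$, so exchanging them gives an equally hard program with $d=n-J-1$.

### B.2. Proof of Lemma 2.3

Join consecutive iterates by line segments. By conditions 1 and 2 of Definition 1.1, every point of this polygonal path is strictly feasible and satisfies $\max\mu\le\kappa^5\min\mu$.

**One slack in each pair is small.** Fix a point of the path and a level $1\le j\le J$. By Lemma B.1,
$$\alpha_jX_j\ge\Gamma_j\ge\frac n2\min\mu,\qquad\alpha_j\tanh\chi_j\cdot\min(s_j^+,s_j^-)\le2\max\mu.$$
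Since $\chi_j\ge\varphi$ and $\tanh^2\varphi\ge\varphi^2/2\ge4\kappa^{10}/n$, we obtain
$$\min(s_j^+,s_j^-)\le\frac{4\kappa^5X_j}{n\tanh\varphi}\le\kappa^{-5}X_j\tanh\varphi. \tag{7}$$

**Each level doubles the oscillation.** Call a point *low at level $j$* if $Y_j\le X_j\tanh\varphi$. Call it *high at level $j$* if $Y_j\ge X_j\tanh(\varphi_j-\varphi)$.

At the start, $\alpha_0-2Y_0=2$, so $Y_0<0<X_0$ and the point is low at level $0$. At the end,
$$X_0-Y_0=1-2Y_0<x^\top s\le e^{-2\varphi_0}\le e^{-2(\varphi_0-\varphi)}(X_0+Y_0),$$
so the point is high at level $0$.

The sign of $Y-X\tanh a$ is the sign of the second coordinate of $M_a(X,Y)$. By the composition law,
$$\begin{aligned}\text{low at level }j-1&\ \Longrightarrow\ Z_j\le-X_j\tanh(\varphi_j-\varphi),\\ \text{high at level }j-1&\ \Longrightarrow\ Z_j\ge X_j\tanh(\varphi_j-\varphi).\end{aligned}\tag{8}$$
Both kinds of point are high at level $j$, because $Y_j\ge|Z_j|$. Between a point of each kind, the path has a point with $Z_j=0$. There $Y_j=s_j^\pm$, so that point is low at level $j$ by (7). By induction, the path contains $2^j+1$ successive points that alternate between low and high at level $j$.

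**The weights follow.** Take the $2^{J-1}+1$ points of level $J-1$. By (8), $Z_J$ alternates in sign along them and $|Z_J|\ge X_J\tanh\varphi$. By (7), the ratio $s_J^-/s_J^+$ is alternately at least $\kappa^5$ and at most $\kappa^{-5}$.

Move each point to the first endpoint of its segment. This changes the ratio by a factor of at most $\kappa^2$. Since $w=\mu/s^2$, at these iterates $w_J^+/w_J^-$ is alternately at least $\kappa^5$ and at most $\kappa^{-5}$. Thus $\ln(\widetilde w_J^+/\widetilde w_J^-)$ is alternately at least $1$ and at most $-1$. It follows that
$$\sum_{i\in\mathcal I}\sum_\tau D_i^\tau\ge2^J=\Omega(\sqrt n\Lambda).\qquad∎$$

### B.3. Proof of Lemma 2.4

Let $H^\tau$ be the value of $H$ just before step $\tau$, with the weights used in that step. For consecutive steps we claim that
$$H_i^\tau+z_i^\tau=H_i^{\tau+1}\cosh(D_i^\tau/2).$$
If $i$ is not refreshed, this is (3). If it is refreshed, then $H_i^{\tau+1}=(\mu_i^{\tau+1})^{1/2}$ and $D_i^\tau=|\ln(w_i^{\tau+1}/\widetilde w_i^\tau)|$, so the claim follows from (2) and (3).

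Let $\tau_1$ be the last step. Taking logarithms and summing gives
$$\sum_{\tau<\tau_1}\ln\cosh(D_i^\tau/2)=\ln\frac{H_i^0}{H_i^{\tau_1}}+\sum_{\tau<\tau_1}\ln\Big(1+\frac{z_i^\tau}{H_i^\tau}\Big).$$
Accuracy $\delta$ has not been reached before step $\tau_1$. Condition 1 and (2) therefore give $H_i^0/H_i^{\tau_1}\le2\sqrt{\kappa/\delta}$. Condition 2 gives $H_i^\tau+z_i^\tau\le\kappa H_i^\tau$. So the right side is $O(\Lambda+V_i)$.

Condition 2 also gives $D_i^\tau\le2\ln\kappa+0.1$. On this range, $\ln\cosh(D/2)=\Omega(D^2)$. ∎

### B.4. Proof of Theorem 1.2(b)

Permute the coordinates of the hard input uniformly at random. Let $V$ count the pairs $(\tau,i)$ with $\tau<T$ and $i\in\mathcal I$ for which column $i$ of $R_\tau$ is nonzero. The sketches are independent of the permutation, so $\mathbf EV\le2Tk/n$. Thus $V\le8Tk/n$ with probability at least $3/4$, and some successful run satisfies this bound. For that run, Lemma 2.4 gives
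$$S:=\sum_{i\in\mathcal I}\sum_\tau(D_i^\tau)^2=O(\Lambda+Tk/n).$$

Lemma 2.3 and Cauchy–Schwarz give $S=\Omega(n\Lambda^2/T)$. Hence either $T=\Omega(n\Lambda)$ or $T^2=\Omega(n^2\Lambda^2/k)$. In both cases,
$$T=\Omega(\Lambda n/\sqrt k). \tag{9}$$
This argument applies to every refresh rule of tolerance $1/20$. So it also proves the lower bound in Theorem 1.3.

Under the threshold rule, every nonzero $D_i^\tau$ exceeds $\epsilon$. Lemma 2.3 then gives $S=\Omega(\epsilon\sqrt n\Lambda)$. By (9) we have $\Lambda=O(Tk/n)$, so $S=O(Tk/n)$. Therefore $T=\Omega(\epsilon n^{3/2}\Lambda/k)$. ∎

## C. Lower bound on rows

We prove Theorem 1.2(c). We may assume $T\le n$. Take $A=I$ and $b=x=\mathbf 1$. Start from $s=c=(v^0)^2$, where $v^0$ is uniform in $[1,1+\delta^{1/4}]^n$. This is a valid input, and its gap is at most $2n$.

Here $x$ never changes. Write $v=\sqrt s$. With exact weights, (1) reads $(v^{\tau+1})^2=(v^\tau)^2+2v^\tau z^\tau$. Its positive solution for $v^\tau$ is
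$$v^\tau=f(v^{\tau+1},z^\tau),\qquad f(v,z)=\sqrt{v^2+z^2}-z.$$
This map satisfies
$$\|f(v,z)-f(v',z')\|_2\le\|v-v'\|_2+2\|z-z'\|_2. \tag{10}$$

Fix the sketches, and consider a successful run, padded with zero steps to length $T$. Then $\|v^T\|_2\le\sqrt{2\delta n}$. Condition 2 gives $|z^\tau|\le\kappa v^\tau$, so condition 3 gives $\|z^\tau\|_2\le\kappa^2\sqrt n$.

In the row space of each $R_\tau$, fix a net of mesh $\sqrt{\delta n}/T$ for the ball of radius $\kappa^2\sqrt n$. It can be chosen with at most $(3\kappa^2T/\sqrt\delta)^m$ points. Round each $z^\tau$ to its net, replace $v^T$ by $0$, and iterate $f$ backward. By (10), the result is within $4\sqrt{\delta n}$ of $v^0$.

All successful starting points therefore lie in a union of at most $(3\kappa^2T/\sqrt\delta)^{mT}$ balls that depend only on the sketches. Each ball has volume at most $(4\sqrt{2\pi e\delta})^n\le(17\sqrt\delta)^n$. The cube has volume $\delta^{n/4}$, and $17\delta^{1/4}\le\delta^{1/8}$. Averaging over the sketches gives
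$$\tfrac12\le(3\kappa^2T/\sqrt\delta)^{mT}\,\delta^{n/8}.$$
Taking logarithms yields $mT\ln(n/\delta)=\Omega(n\Lambda)$. ∎

## D. Refreshing with shrinking thresholds

We prove the upper bound in Theorem 1.3. A coordinate that is refreshed often receives a smaller threshold, so that its losses form a harmonic sum.

**The rule.** Use the parameters of Algorithm 1 with $\epsilon=0$. Divide the run into phases of $T_0=\lceil4/(\lambda\theta)\rceil$ steps. Then $T_0\theta\le5/\lambda$. If $t_*$ is the value of $t$ at the start of a phase, we have $0.95t_*\le t\le t_*$ during that phase.

At the start of each phase, refresh every coordinate and set $N_i=1$ and $B_i=0$. After each step, for every $i$ with $G_i^2\ge t_*/(\lambda^2N_i)$, first set
$$B_i\leftarrow B_i+\min\Big(G_i^2,\frac{2t_*}{\lambda^2N_i}\Big),$$
then refresh $i$ and increase $N_i$ by one.

In line 1 of Algorithm 1, use $\nu=H^2+B$ in place of $\mu$. Define failure as in Appendix A.3, testing $r$ after all refreshes and resets. Stop at the first failure.

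**Correctness.** After the refreshes that follow any short step, $G_i^2<t_*/(\lambda^2N_i)$. For large $C_0$, summing the harmonic series gives
$$0\le\nu_i-\mu_i=G_i^2+B_i\le\frac{t_*(3+2\ln T_0)}{\lambda^2}\le\frac t\lambda. \tag{11}$$
If $\|r\|_\infty\le0.1$, both $\mu/t$ and $H^2/t$ therefore lie in $[0.89,1.1]$. So Lemma A.1 applies. Also $|G|/H\le1.1/\lambda$, so the weights have tolerance $1/20$ by (2).

A step changes $\nu_i$ by $2H_iz_i+z_i^2$. A subsequent threshold refresh lowers it by
$$\Big((G_i+\hat z_i)^2-\frac{2t_*}{\lambda^2N_i}\Big)_+\le2\hat z_i^2,$$
where $G_i$ and $N_i$ are the values before the step. Within a phase, Lemma A.2 therefore applies with $\overline G=0$.

By (11), the reset between phases multiplies $\Phi$ by at most $e$. Suppose the expectation in (6) is at most $W$ at the start of a phase. At the start of the next phase it is then at most
$$e\,(e^{-2}W+4n)\le W/e+11n.$$
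So (6) remains valid. The rest of Appendix A.3 applies, with $0.89t\le\mu\le1.1t$.

**Counting refreshes.** Fix a phase and rescale so that $t_*=1$. Let
$$\Psi=\sum_iN_i(1+\lambda^2G_i^2).$$
Initially $\Psi=n$, and $\Psi$ bounds the number of refreshes so far in the phase. A threshold refresh does not increase $\Psi$, because it occurs only when $N_i\lambda^2G_i^2\ge1$.

By (3), a step increases the $i$th term in expectation by
$$N_i\lambda^2\big(2G_i(Qh)_i+\mathbf E\hat z_i^2\big).$$
Before the step, $|G_i|\le1/(\lambda\sqrt{N_i})$ and $N_i\le T_0$. By Lemma A.1 and the inequality $2yy'\le y^2+y'^2$, the increase is at most
$$\frac{N_i}{T_0}+T_0\lambda^2(Qh)_i^2+\frac{21\lambda^2\theta^2n}mN_i+T_0\lambda^2a_i.$$
By (4), $21\lambda^2\theta^2n/m\le1/T_0$. Since $\epsilon=0$, (4) also gives $\rho^2/p\le\theta^2n$. Hence $\|Qh\|_2^2+\|a\|_1\le16\theta^2n$. Using $T_0\lambda\theta\le5$, we obtain
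$$\mathbf E\Psi^{\rm new}\le(1+2/T_0)\Psi+400n/T_0.$$
This inequality also holds after a failure, if $\Psi$ is then held constant. So each phase has at most $401e^2n$ refreshes in expectation. There are $O(\lambda\Lambda)$ phases, which gives $O(nL\Lambda)$ expected refreshes in total. ∎
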